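# Too Many Neighbors: Which Maps Allow Truthful Land Allocation with Weak Friendships?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the land allocation model of Elkind, Patel, Tsang and Zick, a small wish to live beside a friend can force every truthful mechanism to lose almost all social welfare. We ask on which maps this happens. We assume binary plot values, at most one friend per agent, and a common friendship value $\varphi\le1$. For every planar map, we determine up to an absolute constant the best welfare ratio of a truthful-in-expectation mechanism. It depends only on $\varphi$, the degree sequence and the matching number. For maps with $n$ plots and maximum degree at most $\Delta$, the worst case is $\Theta(\min\{1,\varphi+n/\Delta^2\})$. We also settle the case of public friendships, where a constant ratio is achievable unless some plot borders all the others.

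## 1 Introduction

A council is about to hand out the plots of a new neighborhood, and may not charge for them. Each household lists the plots that suit it. If nothing else mattered, the council could truthfully satisfy as many households as possible [5]. But some households would also like, if only slightly, to live beside a relative. A household that finds no plot suitable may then claim the long plot bordering half the village, since its relative will probably end up next door. That plot is lost to the household that needed it.

Elkind et al. [8] showed that this effect can be severe. If a suitable plot is worth $1$ and a neighboring friend is worth $\varphi$, no truthful mechanism guarantees more than a $2\varphi/(2\varphi+1)$ fraction of the optimal welfare on all maps. Their example is a star. A council, however, knows its map before choosing a mechanism, and may even have drawn it. So we ask: *on a given map, how much welfare must be sacrificed to keep weak friendships from distorting the reports?*

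### 1.1 Our Contributions

Throughout, plot values are binary, each agent has at most one friend, and every friendship is worth $\varphi\in(0,1]$. Let $G$ be a planar plot graph with $n$ plots, degrees $d_1\ge\dots\ge d_n$ and matching number $\nu\ge1$. For each $s$ with $d_s\ge1$, set

$$\lambda_s=\min\Big\{\frac{n\nu}{d_s^2},\ \frac1{d_s}\sqrt{\frac{n\nu}{s}}\Big\},\qquad\text{and let}\qquad \rho^*=\min\Big\{1,\ \min_s\Big(\frac{\varphi\nu}{s}+\lambda_s\Big)\Big\}.\tag{1}$$

We prove that when values and friendships are both private, the best ratio of a truthful-in-expectation mechanism on $G$ is $\Theta(\rho^*)$. A polynomial-time mechanism attains it (Theorem 5.1).

In particular, the ratio is constant on every planar map with maximum degree $O(\sqrt n)$, however small $\varphi$ is, and this threshold cannot be raised. The best earlier guarantee we know of is $\varphi/(4\varphi+4)$ [8, appendix of the arXiv version].

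With public friendships the answer is very different. The ratio on a planar map is $\Theta(\min\{1,\varphi\nu+\nu/n\})$ if some plot borders all the others, and $\Theta(1)$ otherwise (Theorem 5.3). Privacy of friendships alone can thus cost a factor of order $n$.

Our lower-bound constants are small and unoptimized, and we make no claim of Pareto optimality.

### 1.2 Related Work

The model and the star example are from [8], and our first mechanism adapts that paper's On-CA-RSD\*. Deferring agents who want nothing comes from Adamczyk et al. [2]. Aziz [4] shows that strategyproofness, Pareto optimality and individual rationality conflict once plots or neighbors can be unacceptable. Hosseini et al. [11] study roommates and rooms, where the map is a perfect matching. For binary additive utilities they give a strategyproof $1/7$-approximation and an upper bound of $2/3$. These papers do not determine how truthful welfare depends on the map.

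We also use several established ideas. Forgone allocation serves as a payment in Cole et al. [6] and Abebe et al. [1]; see Dughmi and Ghosh [7] for truthful assignment without money more generally. Consulting a random group of agents who cannot affect their own outcome is standard in sampling auctions [10] and impartial selection [3]. Symmetrization is used for one-sided matching by Filos-Ratsikas et al. [9]. The added difficulty here is that an agent cares where someone else lives, so fixing her plot does not make her impartial.

## 2 Model and Preliminaries

There are $n$ agents and a planar *plot graph*, or *map*, $G=(V,E)$ with $|V|=n$ and $E\neq\emptyset$. An allocation $A$ is a bijection from agents to plots. The *type* of agent $i$ consists of a valuation $u_i:V\to\{0,1\}$ and at most one friend. She *likes* $v$ if $u_i(v)=1$. Her utility is $u_i(A(i))$, plus $\varphi$ if her friend's plot is adjacent to hers. An *instance* is a type profile in which friendships are reciprocal. The social welfare SW is the sum of utilities, and OPT is its maximum.

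A mechanism knows $G$ and $\varphi$, and maps reported types to a random allocation. It is *truthful* if reporting her type maximizes each agent's expected utility whatever the others report. As in [8], these reports need not be reciprocal. It is *universally truthful* if this holds for every outcome of its random bits. Its *ratio* is the minimum of $\mathbb E[\mathrm{SW}]/\mathrm{OPT}$ over instances with $\mathrm{OPT}>0$. Let $R(G,\varphi)$ be the supremum of the ratios of truthful mechanisms. All hidden constants are absolute.

We write $d(v)$ for the degree of $v$, $\Gamma(S)$ for the set of neighbors of plots in $S$, and $\Gamma[S]=S\cup\Gamma(S)$. Fix a maximum matching $M^*$ of $G$. Its $2\nu$ endpoints form a vertex cover $C$.

We use planarity only through the fact that any $x\ge1$ plots span fewer than $3x$ edges. Hence the degrees sum to less than $6n$, and $G$ can be greedily 6-colored. If $y$ plots outside $C$ have degree at least 6, then $6y<3(y+2\nu)$. Therefore

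$$\text{at most }4\nu\text{ plots have degree at least }6.\tag2$$

Given an instance, let $k$ be the number of pairs of friends. Fix a maximum matching $\mu$ of agents to plots they like. Let $m$ be its size and $m(S)$ the number of plots of $S$ that it uses. At most $\nu$ pairs can be adjacent at once, so

$$\mathrm{OPT}\le m+2\varphi\min\{k,\nu\}.\tag3$$

## 3 Limits of Truthful Allocation

Relabeling the agents uniformly at random preserves truthfulness and does not lower the ratio. In this section we may therefore assume that the mechanism is *anonymous*: relabeling the reports relabels the output distribution accordingly. Such a mechanism must rarely make neighbors even of agents who claim to be strangers.

**Lemma 3.1.** *Consider an instance in which $k$ pairs of friends like no plot and all other agents are friendless. An anonymous truthful mechanism makes any two given friendless agents adjacent with probability at most $\nu/(k+1)$.*

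*Proof.* Call the two agents $i$ and $j$. Change $j$'s report to "I like no plot, and my friend is $i$." An agent of this type cares only about being next to $i$, so by truthfulness the probability of adjacency does not decrease. Now change $i$'s report in the same way. Again it does not decrease. The resulting profile has $k+1$ interchangeable pairs, at most $\nu$ of which are adjacent in any allocation. ∎

**Theorem 3.2.** *For every planar map $G$ and every $\varphi\in(0,1]$, we have $R(G,\varphi)\le12\rho^*$.*

*Proof.* Fix $s$ and write $d=d_s\ge1$. We show that $R\le12(\varphi\nu/s+\lambda_s)$, so we may assume $\lambda_s<1/12$. Since $\lambda_s\ge1/d$, we get $d>12$. Since $sd<6n$, we get $s<n/2$.

Take $s$ friendless *claimants*, each liking exactly one of the $s$ plots of largest degree, all different. Add $k\le n/4$ pairs of friends, and let everyone else be friendless. Only the claimants like any plot. Then $\mathrm{OPT}\ge s$.

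Let $z$ be the number of claimants who get the plot they like. Let $Z$ count the ordered pairs consisting of a claimant and a friendless neighbor. By Lemma 3.1,
$$\mathbb E[Z]\le sn\nu/(k+1).$$

If $\lambda_s=n\nu/d^2$, take $k=\lfloor d/4\rfloor$. Each satisfied claimant has at least $d-2k\ge d/2$ friendless neighbors. Hence $\mathbb E[z]\le2\,\mathbb E[Z]/d\le8s\lambda_s$.

Otherwise $\sqrt{sn\nu}=\lambda_ssd<n/2$, and we take $k=\lfloor\sqrt{sn\nu}/2\rfloor$. At most $3(z+2k)$ edges join satisfied claimants to agents with friends. So $Z\ge zd-3z-6k\ge zd/2-6k$, and
$$\mathbb E[z]\le\frac1d\Big(12k+\frac{2sn\nu}{k+1}\Big)\le\frac{10\sqrt{sn\nu}}{d}=10s\lambda_s.$$

In both cases $\mathbb E[\mathrm{SW}]\le10s\lambda_s+2\varphi\nu$. ∎

## 4 Mechanisms That Use the Map

We match Theorem 3.2 with three mechanisms. The first collects the value of friendships, the second serves plots with few neighbors, and the third serves plots with many.

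### 4.1 Random-Edge RSD (RE-RSD)

Each agent draws an independent uniform time in $[0,1]$. Agents are called in this order, skipping those already placed. A *move* puts the called agent on a free plot, and may also put her reported friend, if unplaced, on an adjacent free plot. The mechanism makes a move that secures her the highest reported utility. If that utility is $0$, she passes. At the end, the unplaced agents fill the free plots.

Ties are broken as follows. If the agent likes a free plot, then since $\varphi\le1$ some best move gives her a plot she likes. We make such a move and call it a *value move*. If she likes no free plot and her friend is unplaced, we put the two on a uniformly random free edge of $M^*$, whenever one exists.

**Proposition 4.1.** *RE-RSD is universally truthful. With $\beta=\nu/\max\{k,\nu\}$, its expected welfare is $\Omega(\varphi\min\{k,\nu\}+\beta m)$.*

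*Proof.* An agent's report is not read before her turn. At her turn, the truth secures her highest utility over all completions of the current partial allocation. This proves truthfulness.

Now let the reports be truthful. An agent who moves and leaves her friend unplaced has no free neighboring plot. So every move that is not a value move puts a pair on an edge; call it a *friend move*. Let $X$ and $Y$ count the value moves and friend moves. Then $\mathrm{SW}\ge X+2\varphi Y$ and $Y\le\nu$.

If an edge of $M^*$ stays free through all turns, the earlier member of every pair moves, so $X+Y\ge k$. Otherwise $X+Y\ge\nu/2$. Thus $\mathrm{SW}\ge\varphi\min\{k,\nu\}/2$.

It remains to show that $\mathbb E[X]=\Omega(\beta m)$. Call a friend move *early* if more than $\nu/2$ edges of $M^*$ are free when it is made. Put $\alpha=\beta/42$. For an agent $i$ covered by $\mu$, let $Z_i$ count the other agents who have a friend and have time at most $\alpha$. Then $\mathbb E[Z_i]\le2k\alpha\le\nu/21$. Let $\mathcal E_i$ be the event that:

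1. $i$'s time is at most $\alpha$;
2. her friend, if any, has time greater than $\alpha$;
3. $Z_i\le\nu/8$;
4. no early friend move before her turn uses $\mu(i)$.

An early friend move uses a given plot with conditional probability at most $2/\nu$. So, given the first condition, the other three fail with probabilities at most $1/42$, $8/21$ and $2/21$. Hence $\Pr[\mathcal E_i]\ge\alpha/2$. We claim that at most $28X$ of the events $\mathcal E_i$ occur, which gives $\mathbb E[X]\ge\alpha m/56$.

Suppose $X\ge\nu/8$. An agent $i$ covered by $\mu$ makes a value move, is placed by her friend, or finds $\mu(i)$ occupied. So $m\le X+3(X+Y)\le28X$.

Suppose $X<\nu/8$ and $\mathcal E_i$ occurs. Fewer than $\nu/4$ moves precede $i$'s turn, so all friend moves among them are early. Therefore either $i$ makes a value move or a value move has used $\mu(i)$. This holds for at most $3X$ agents. ∎

By (3), RE-RSD already has a constant ratio when $\nu=\Omega(n)$. The remaining mechanisms are for maps on which few pairs can be adjacent at once.

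### 4.2 Swap-RSD

Give each plot $v$ the *weight* $d(v)+1$, so that the total weight is less than $7n$. A plot is *giant* if its weight exceeds $n/16$. There are fewer than 112 giants. A non-giant plot is *small* if its degree is at most 112, and a *hub* otherwise.

**Lemma 4.2.** *The following can be found in polynomial time.*

*(a) A partition of the non-giant plots into at most 118 independent sets $D$, called districts, each with $|\Gamma[D]|\le n/8$.*

*(b) If there is a hub, a nonempty induced matching $M$ with $|M|=\Omega(\nu)$ and $|\Gamma[V(M)]|\le n/4$.*

*Proof.* (a) Color $G$ with six colors. Pack the non-giant plots of each color into bins, closing a bin once its weight exceeds $n/16$. Every bin weighs at most $n/8$. Fewer than 112 bins are closed and at most six stay open.

(b) A hub has a non-giant neighbor. So the non-giant plots contain a matching of size $\nu'\ge\max\{1,\nu-112\}\ge\nu/113$. Say that two of its edges conflict if an edge of $G$ joins them. There are fewer than $6\nu'$ conflicts, so by Turán's bound the minimum-degree greedy algorithm finds at least $\nu'/13$ edges without conflicts. Each weighs at most $n/8$. Pack them as in (a) into at most 57 bins of weight at most $n/4$, and take the bin with the most edges. ∎

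The *swap procedure* starts from a district $D$, an allocation $A_0$, and a set of *choosers* whose initial plots, or *homes*, lie outside $\Gamma[D]$. All three are selected independently of the reports. Choosers are called in uniformly random order. The occupants of $\Gamma(D)$ never move, so a chooser's utility on each plot of $D$ is known. Let $b$ be her highest utility on a plot of $D$ not yet taken by a chooser, and let $\eta\in\{0,1\}$ be her value for her home plot. If $b>\eta$, she takes such a plot by swapping with its occupant. Otherwise she stays home.

Swap-RSD runs this procedure with a uniformly random district and a uniformly random $A_0$. Everyone outside $\Gamma[D]$ is a chooser. If there are no districts, it outputs $A_0$.

**Proposition 4.3.** *The swap procedure is universally truthful. Swap-RSD has expected welfare $\Omega(m(S))$, where $S$ is the set of small plots.*

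*Proof.* Staying home yields $\eta$ or $\eta+\varphi$, whatever happens later. If $b\le\eta$, staying is optimal. If $b>\eta$, then $b\ge\eta+\varphi$, because $b\in\{\varphi,1,1+\varphi\}$ and $\varphi\le1$. In that case swapping is optimal.

Let $v=\mu(i)$ be small. At most 112 choosers have a friend next to $v$. So with probability at least $\frac1{118}\cdot\frac78\cdot\frac1{113}$, we have $v\in D$, and $i$ is a chooser who precedes all other such choosers. In this event, either $v$ is untaken at her turn and she ends with utility at least 1, or $v$ was taken by someone who likes it. Charge $i$ to herself or to the holder of $v$, respectively. Each charged agent has utility at least 1 and is charged at most twice. ∎

### 4.3 Serial Dictatorship with Tickets (Ticket-SD)

Swap-RSD can fail on a hub, because many choosers may have a friend beside it. We counter this in two ways. First, a chooser who forgoes the hubs may take a lottery ticket for a place next to her friend. When friendships are rare, tickets can be made valuable enough to draw such choosers away. Second, when friendships are common, we can surround a hub with agents known to be the friends of non-choosers.

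Assume $\nu\le n/16$. Ticket-SD takes a number $\rho\in(0,1]$ and a nonempty set $W$ of hubs such that

$$d(v)^2\le\frac{n\nu}\rho\ \text{ for all }v\in W,\qquad |\{v\in W:d(v)>x\}|\le\frac{n\nu}{(\rho x)^2}\ \text{ for all }x>0.\tag4$$

Let $M$ be the matching of Lemma 4.2(b), and write its edges as $e=\{a_e,b_e\}$.

**Step 1: roles.** Draw a district $D$ uniformly. Call a plot *quiet* if it lies outside $C\cup\Gamma[D]\cup\Gamma[V(M)]$. At least $n/2$ plots are quiet. Since $C$ is a vertex cover, every neighbor of a quiet plot lies in
$$K=C\setminus(D\cup V(M)).$$
Fix three disjoint sets of $h=\lfloor n/8\rfloor$ quiet plots. A hub exists, so $n>1800$ and $h\ge n/9$. Let $Q$ consist of all other plots, so that $|Q|\ge n/2$.

Draw $A_0$ uniformly. The occupants of the three sets are the *choosers*, the *informants* and the *reserves*. The occupants of $Q$ form the *crowd*, and those on $K$ are *anchored*. The positions of the crowd within $Q$ are not consulted until Step 4.

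**Step 2: the market.** A reserve whom some informant names as her friend is a *guard*. Let $g$ be the number of guards, and set
$$\ell=\max\{\nu,g/8\},\qquad T=\Big\lceil\frac{2600\,\ell}{|M|}\Big\rceil,\qquad\theta=\frac{n\nu}{\rho\ell},\qquad p_0=\frac{\ell}{16\nu T}.$$
Note that $\ell\le n$, $\theta\ge\nu$ and $p_0\le1/16$. Also $p_0=\Omega(1)$, because $|M|=\Omega(\nu)$.

A plot $v\in W$ is *light* if $d(v)\le\theta$, and *heavy* otherwise. For $r\ge0$, the heavy class $W_r=\{v\in W:2^r\theta<d(v)\le2^{r+1}\theta\}$ has *quota* $\lceil\rho|W_r|\rceil$. A fair coin selects one of two markets:

- the *light market* offers the light plots of $D$, and sets $p=\rho p_0$;
- the *heavy market* offers the heavy plots of $D$, and sets $p=p_0$.

**Step 3: choices.** We will build allocations $B_0,\dots,B_T$. The mechanism outputs $B_0$ with probability $p$, and each of the others with probability $\tau=(1-p)/T\ge1/(2T)$. Choosers are called in a fixed order, and each receives exactly one of the following options.

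- *Pass.*
- *Claim* an unclaimed plot $v$ on the market. In the heavy market, the number of claims in its class must still be below the quota. In that market we also assign unused guards, in a fixed order, to all plots of $\Gamma(v)\setminus C$ that do not yet have one.
- *Take an unused ticket* $(t,e)$, where $1\le t\le T$ and $e\in M$. She then *summons* her reported friend for $t$, provided he is in the crowd and has not already been summoned for $t$.

The mechanism selects an option of highest expected utility according to her report, passing whenever that is optimal. Lemma 4.5 shows that these utilities are determined at her turn.

**Step 4: allocations.** To obtain $B_0$ from $A_0$, swap each claimant with the occupant of her claimed plot, and each assigned guard with the occupant of his assigned plot.

In $B_t$ for $t\ge1$, the holder of $(t,e)$ receives $a_e$. The agent she summoned, if any, receives $b_e$ unless he is anchored. Anchored agents and all remaining non-crowd agents keep their plots from $A_0$. The rest of the crowd fills the remaining plots arbitrarily.

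**Lemma 4.4.** *On every report profile, Step 3 has enough guards.*

*Proof.* Suppose a heavy plot exists, and let $d>\theta$ be the largest heavy degree. By (4), $d^2\le\theta\ell$. So $\ell>d>\theta\ge\nu$, and hence $g=8\ell$. By (4) again, the number of guards needed is at most
$$\sum_{r:W_r\ne\emptyset}(\rho|W_r|+1)\,2^{r+1}\theta\ \le\ \frac{n\nu}{\rho\theta}\sum_{r\ge0}2^{1-r}+4d\ =\ 4\ell+4d\ \le\ g.\qquad∎$$

**Lemma 4.5.** *Ticket-SD is truthful and runs in polynomial time.*

*Proof.* The reports of the crowd and the reserves are ignored. Every allocation $B_0,\dots,B_T$ agrees with $A_0$ on $K$. So an agent who stays on her quiet plot has the same utility as in $A_0$. In particular, an informant cannot affect her own utility.

Condition on $D$, the coin and the positions of the non-crowd agents. Steps 2 and 3 depend only on these data and the reports, so the crowd's initial positions remain uniform on $Q$. Consider a chooser $i$, and let $H_i$ be her expected utility in $A_0$. She leaves home in at most one of the allocations. Her expected utility is therefore $H_i$ plus a *gain* of
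$$0,\qquad p\,(u_i(v)+\varphi\pi-H_i),\qquad\text{or}\qquad\tau\,(u_i(a_e)+\varphi\pi-H_i)$$
for passing, claiming $v$, or taking $(t,e)$, respectively. Here $\pi$ is the probability that her true friend $j$ is her neighbor in the allocation concerned, and $\pi=0$ if she has no friend.

*Claiming $v$.* We have $\Gamma(v)\subseteq Q\setminus D$. No guard is assigned to a plot of $\Gamma(v)$ after her turn: the light market uses no guards, and the heavy market has by then guarded every neighbor outside $C$. Let $x$ be the number of unguarded neighbors. These keep their initial occupants in $B_0$. So $\pi=x/|Q|$ if $j$ is in the crowd, $\pi=1$ if $j$ is a guard assigned next to $v$, and $\pi=0$ otherwise.

*Taking $(t,e)$.* No neighbor of $a_e$ is quiet, and $M$ is induced. So only crowd agents are next to $a_e$ in $B_t$, and $\pi=0$ unless $j$ is in the crowd. Suppose he is, and put $\pi_0=|\Gamma(a_e)\cap K|/|Q|$. If $j$ was already summoned for $t$, then $\pi=\pi_0$ whatever she reports. Otherwise, naming $j$ gives $\pi=\pi_0+1-|K|/|Q|$. No report gives more, because anchored agents never move.

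Thus her options do not depend on her report, the gain from each under truthful reporting is determined at her turn, and no misreport raises the gain from any option. The truth gives her the best one. Finally, there are $O(n)$ options, and the formulas above evaluate each of them. ∎

**Proposition 4.6.** *If $\nu\le n/16$ and (4) holds, then Ticket-SD has expected welfare $\Omega(\rho\,m(W))$.*

*Proof.* Let the reports be truthful, and condition as in Lemma 4.5. Let $m'$ be the number of choosers $i$ for whom $\mu(i)$ is on the market. Call the conditioning *good* if $k\le1300\,\ell$. In that case there are $T|M|\ge2k$ tickets. We first show that a good conditioning gives expected welfare $\Omega(\rho m')$.

*Case 1: every ticket is taken.* A ticket holder has positive gain, so she likes her plot $a_e$ or has a friend in the crowd. At most $k$ choosers have a friend in the crowd. So at least half the holders like their plots, and the expected welfare is at least $\tau T|M|/2\ge|M|/4=\Omega(\nu)$. By (2), $m'\le|W|\le4\nu$.

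*Case 2: some ticket is never taken.* We show that every claimant likes her plot. Suppose $i$ claims $v$ with $u_i(v)=0$. Her gain is positive, so $\varphi\pi>H_i\ge0$. Guards are friends of informants, so her friend must be in the crowd. Hence $\pi\le2x/n\le1/8$, and $H_i<\varphi/8$.

In the light market, $px\le\rho p_0\theta=n/(16T)$. In the heavy market $x\le|C|=2\nu$, so $px\le\ell/(8T)\le n/(8T)$. Either way her gain is at most $\varphi/(4T)$.

Nobody else summons her friend, so the unused ticket would give her $\pi\ge1-|K|/|Q|\ge3/4$. Its gain would be at least
$$\frac1{2T}\Big(\frac{3\varphi}4-\frac\varphi8\Big)>\frac\varphi{4T},$$
a contradiction.

Let $z$ be the number of claims. The expected welfare is then at least $pz$. Put $\gamma=1$ in the light market and $\gamma=\rho$ in the heavy market. At most $z/\gamma$ market plots ever become unavailable, whether through a claim or through a full quota. A chooser $i$ to whom $\mu(i)$ is available gets expected utility at least $p$. So the expected welfare is at least
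$$p\max\{z,\ m'-z/\gamma\}\ \ge\ p\gamma m'/2\ =\ \rho p_0m'/2.$$

It remains to show that $\mathbb E[m'\cdot\mathbf 1_{\rm good}]=\Omega(m(W))$. Fix $i$ with $\mu(i)\in W$. With probability at least $\frac1{118}\cdot\frac19$, we have $\mu(i)\in D$ and $i$ is a chooser. Condition on this event.

If $k\le1$, goodness is automatic. Otherwise at least $k/2$ pairs do not contain $i$. Each consists of an informant and a reserve with probability at least $2(h/n)^2\ge2/81$, so $\mathbb E[g]\ge k/81$. Since $g\le k$, we have $g\ge k/162$ with probability at least $1/162$, and then $k\le1296\,\ell$. Finally, the independent coin selects the market containing $\mu(i)$ with probability $1/2$. Summing over $i$ completes the proof. ∎

## 5 Tight Welfare Guarantees

### 5.1 Private Friendships

**Theorem 5.1.** *For every planar map $G$ and every $\varphi\in(0,1]$, we have $R(G,\varphi)=\Theta(\rho^*)$, with $\rho^*$ as in (1). A polynomial-time truthful mechanism achieves ratio $\Omega(\rho^*)$.*

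*Proof.* Theorem 3.2 gives the upper bound. For the lower bound, let $\rho$ be a power of two with $\rho^*/4<\rho\le\rho^*/2$. Number the plots so that $d(v_s)=d_s$, and call $v_s$ *top* if $s\le\varphi\nu/\rho$. If $v_s$ is not top and $d_s\ge1$, then
$$\lambda_s\ge\rho^*-\varphi\nu/s>\rho.\tag5$$

Let $W$ be the set of hubs that are not top. By (5), every $v_s\in W$ satisfies $d_s^2<n\nu/\rho$ and $s<n\nu/(\rho d_s)^2$. Applying the second inequality to the last plot of $W$ with degree above $x$ gives (4).

Our mechanism chooses uniformly among RE-RSD, Swap-RSD and, if $\nu\le n/16$ and $W\ne\emptyset$, Ticket-SD. This choice ignores the reports, so the mechanism is truthful. By (3) and Proposition 4.1, it suffices to show that its expected welfare is $\Omega(\rho m)$.

If $k\le\nu$, RE-RSD yields $\Omega(m)$. So assume $k>\nu$, in which case RE-RSD yields $\Omega(\varphi\nu+\nu m/n)$. This suffices if $\nu>n/16$, so assume also $\nu\le n/16$. Then $n\ge16$, and every giant has degree above $n/32$. If some giant is not top, (5) gives $\rho<1024\,\nu/n$, and RE-RSD again suffices.

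Otherwise every plot is top, small, or in $W$. Hence
$$\rho m\le\varphi\nu+m(S)+\rho\,m(W).$$
Propositions 4.1, 4.3 and 4.6 supply these three terms up to constant factors. ∎

In particular, a family of planar maps has a constant ratio, uniformly in $\varphi\in(0,1]$, if and only if $\max_s s\,d_s^2=O(n\nu)$. The worst cases for a given degree bound are as follows.

**Corollary 5.2.** *Let $2\le\Delta<n$ and $\varphi\in(0,1]$. Over planar maps with $n$ plots and maximum degree at most $\Delta$, the minimum of $R(G,\varphi)$ is*
$$\Theta\big(\min\{1,\ \varphi+n/\Delta^2\}\big).$$
*Over the connected ones, it is*
$$\Theta\big(\min\{1,\ \varphi+\sqrt n/\Delta,\ \varphi+n^2/\Delta^3\}\big).$$

*Proof.* If $d_s\le5$, then $\lambda_s\ge1/5$. Otherwise $s\le4\nu$ by (2), so
$$\varphi\nu/s\ge\varphi/4,\qquad\lambda_s\ge\min\{n\nu/\Delta^2,\ \sqrt n/(2\Delta)\}.$$
The first lower bound follows from $\nu\ge1$. In a connected map $C$ covers at least $n-1$ edges, so $\nu\ge(n-1)/(2\Delta)$, which gives the second.

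The first bound is attained by a star with $\Delta$ leaves plus isolated plots, taking $s=1$. For the second, we may assume that $n$ is large and $\Delta\ge\sqrt n$, since otherwise the expression is $\Theta(1)$. Take a path of $q=\lceil n/(\Delta-1)\rceil$ plots, and attach the other plots to it as leaves, as evenly as possible. Then $\nu\le q$, all degrees are at most $\Delta$, and $d_q=\Omega(\Delta)$. Take $s=q$. ∎

Thus, as $\varphi\to0$, the worst connected maps change behavior twice, at $\Delta=n^{1/2}$ and at $\Delta=n^{3/4}$.

### 5.2 Public Friendships

Now suppose that the mechanism knows the friendships and agents report only their values. Let $R_{\rm pub}(G,\varphi)$ be the best truthful ratio in this setting. Call a plot *universal* if it borders all the others.

**Theorem 5.3.** *Let $G$ be a planar map and $\varphi\in(0,1]$. If $G$ has no universal plot, then $R_{\rm pub}=\Theta(1)$. Otherwise $R_{\rm pub}=\Theta(\min\{1,\varphi\nu+\nu/n\})$. A universally truthful polynomial-time mechanism achieves both bounds.*

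*Proof.* The upper bound extends the star argument of [8]. Take $\lfloor n/2\rfloor$ pairs, and let nobody like any plot. Some pair is adjacent with probability at most $\nu/\lfloor n/2\rfloor$. If one of its members reports liking a universal plot, truthfulness lets her receive it with at most that probability. On the instance where this report is true, the ratio is at most $\nu/\lfloor n/2\rfloor+2\varphi\nu$.

For the lower bound, call each pair and each friendless agent a *family*. We choose uniformly among RE-RSD and whichever of the following two mechanisms have plots to serve.

*Non-giant plots.* Draw a district $D$ and an order of the families, both uniformly. Take the shortest prefix of families containing at least $|\Gamma[D]|$ agents. Fill $\Gamma[D]$ from this prefix, and complete $A_0$ arbitrarily. Run the swap procedure with the agents outside the prefix as choosers.

The prefix contains at most $n/8$ of at least $n/2$ families, so each agent is a chooser with probability at least $3/4$. No chooser has a friend on $\Gamma(D)$, so every taken plot is liked by its taker. The charging argument of Proposition 4.3 gives expected welfare $\Omega(m(V'))$, where $V'$ is the set of non-giant plots.

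*Non-universal giants.* Draw such a plot $v$ uniformly, and fix a non-neighbor $w\ne v$. Draw $A_0$ uniformly, and draw one representative uniformly from each family. The choosers are the representatives who are not on $v$ or $w$. The first chooser, in a fixed order, who likes $v$ but not her home swaps onto $v$. Her friend, if any, then swaps onto $w$, and the mechanism stops.

No other chooser is displaced. So a chooser whose turn is reached compares exactly $u_i(v)$ with a utility in $\{\eta,\eta+\varphi\}$, and the truth is optimal because $\varphi\le1$. Here $n\ge3$, so each agent is a chooser with probability at least $1/6$. If some chooser likes $v$, the welfare is at least 1. There are fewer than 112 giants, so the expected welfare is $\Omega(m(V''))$, where $V''$ is the set of non-universal giants.

By (3) and Proposition 4.1, only the universal plots remain to be accounted for. They are giants, so they contribute $O(1)$ to $m$. If $k\le\nu$, RE-RSD yields $\Omega(m)$. Otherwise it yields $\Omega(\varphi\nu+\nu m/n)$, which is an $\Omega(\min\{1,\varphi\nu+\nu/n\})$ fraction of their contribution. ∎

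**Example 5.4.** Join the centers of two stars with $n/2$ plots each, and let $\varphi\le1/n$. No plot is universal, so public friendships allow a constant ratio. But $\nu=2$ and $\Delta=n/2$, so with private friendships the best ratio is $\Theta(1/n)$.

## 6 Conclusions and Future Work

For binary values, at most one friend per agent and $\varphi\le1$, we have determined the order of the best truthful welfare ratio on every planar map. The loss identified in [8] requires plots with very many neighbors. With public friendships it requires a universal plot. With private friendships it can begin at about $\sqrt n$ neighbors.

Formula (1) does not extend to all graphs. On a clique of $\lfloor n^{1/3}\rfloor$ plots padded with isolated plots, it predicts a constant ratio. However, Lemma 3.1 does not use planarity. With one claimant per clique plot and $k=\lfloor n/4\rfloor$, it allows only $O(1)$ adjacent pairs of claimants in expectation. The ratio is therefore $O(\varphi+n^{-1/3})$. We leave the formula for general graphs open.

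Ticket-SD is truthful only in expectation, and we do not know whether a universally truthful mechanism can match (1). It would also be useful to find the exact constants for common layouts such as paths and grids.
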